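# The Price of Properness in Regret-to-Confidence-Set Conversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regret-to-confidence-set conversion (R2CS) of Lee, Yun and Jun builds confidence sets for logistic bandits from an online learner that picks its parameter after seeing the current arm. This looks unavoidable: against arbitrary labels, a *proper* learner, which commits beforehand, cannot have regret $\mathrm{poly}(S)\log T$, where $S$ bounds the parameter norm. However, R2CS only evaluates the learner on labels drawn from the model. We ask what properness costs on such data, and answer up to universal constants. Outside a short initial range of horizons, the minimax regret in dimension $d\ge2$ is
$$\Theta\Big(d\log\big(e+S\sqrt T/d\big)+S\sqrt d\Big).$$
The price is thus an additive $S\sqrt d$, independent of the horizon. The optimal learner is deterministic and solves one convex program per round. Its existence also gives the sharp dependence on $S$ of the Kullback–Leibler size of the loss-based confidence set. We further reduce the bound on the set's squared Hessian radius from $\tilde O(S^2d)$ to the optimal $\tilde O(Sd+S^2)$. The results extend to multinomial models.

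| Quantity | Prior bound | This paper |
|---|---|---|
| Regret of a proper learner on model data | $Sd\log T$ (via Koolen et al., 2016) | $\Theta\big(d\log(e+S\sqrt T/d)+S\sqrt d\big)$ |
| KL size of the confidence set | $Sd\log(St)$ (Lee et al., 2024a) | $d\log(St)+S\sqrt d$ |
| Squared Hessian radius of the set | $S^2d\log(St)$ (Lee et al., 2024a) | $Sd\log(St)+S^2\log(2S)\log(2t)$ |

*Table 1: Bounds for the logistic model at a constant confidence level.*

## 1 INTRODUCTION

In a logistic bandit, playing an arm $x_t\in\mathbb R^d$ returns a binary reward with log-odds $\langle x_t,\theta_\star\rangle$, where $\|\theta_\star\|\le S$. Optimistic algorithms need a confidence set for $\theta_\star$. Lee et al. (2024a) take a sublevel set of the negative log-likelihood and bound its radius by the regret of an online logistic regression algorithm, which only has to exist.

They use the algorithm of Foster et al. (2018) and represent its prediction by a parameter that depends on $x_t$. As they point out, this learner is not proper. Proper learners appear useless here, because against arbitrary labels their regret is polynomial in $T$ until $T$ is exponential in $S$ (Hazan et al., 2014). But the conversion never meets arbitrary labels. This raises a question:

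> When the arms are adaptive but the labels follow the model, how much is lost by choosing the parameter before seeing the arm?

**Contributions.** Firstly, we give a proper learner that pays an additive $O(S\sqrt d)$ on top of the order of the improper regret (Theorem 1). It rests on a new deterministic regret bound with a Huber offset (Theorem 2).

Secondly, we prove a matching lower bound (Theorem 3). The term $S\sqrt d$ is necessary even for i.i.d. arms and unconstrained parameters.

Thirdly, we apply Theorem 2 to losses that depend on $\theta_\star$. This learner cannot be run, but its existence bounds the *size* of the confidence set (Theorem 4).

**Outline.** Section 2 fixes the setting. Sections 3 and 4 prove the upper and lower regret bounds, and Section 5 treats the confidence set. Section 6 covers multinomial logistic (MNL) models.

**Notations.** $A\lesssim B$ means $A\le CB$ for a universal constant $C$, with no hidden logarithms. The norm $\|\cdot\|$ is Euclidean, and $\mathcal B$ is the ball of radius $S$. The Huber function is $h(z)=z^2/2$ for $|z|\le1$ and $h(z)=|z|-1/2$ otherwise. It is even, convex and 1-Lipschitz, and it satisfies
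$$h(a+b)\le2h(a)+2h(b),\qquad z^2\le2\max\{1,|z|\}\,h(z).$$

## 2 PROBLEM SETTING

At round $t$, a proper learner chooses $\theta_t\in\mathcal B$ from past data, possibly at random. Then $x_t$ is revealed and $y_t\sim\mathrm{Bernoulli}(\mu(\langle x_t,\theta_\star\rangle))$ is drawn, where $\mu(z)=1/(1+e^{-z})$.

**Assumption 1.** $\|x_t\|\le1$. The arm may depend on the past and on $\theta_t$.

**Assumption 2.** $\theta_\star\in\mathcal B$, and $S\ge1$ is known.

Let $\ell_t(\theta)$ be the negative log-likelihood of $y_t$. Put $\mathcal L_t=\sum_{s\le t}\ell_s$, and let $\hat\theta_t$ minimize $\mathcal L_t$ over $\mathcal B$. The online regret and the loss-based confidence set are
$$\mathrm{Reg}^O(t)=\sum_{s\le t}\ell_s(\theta_s)-\mathcal L_t(\hat\theta_t),\qquad \mathcal C_t(\beta)=\{\theta\in\mathcal B:\mathcal L_t(\theta)-\mathcal L_t(\hat\theta_t)\le\beta^2\}.$$
We use the quantities
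$$\sigma=S/\sqrt d,\qquad \Lambda_t=d\log(e+S\sqrt t/d),\qquad \Gamma_t=\Lambda_t+S\sqrt d.$$
The Gaussian mixture forecaster, which is improper, has regret $O(\Lambda_t)$ (Kakade and Ng, 2004).

The symbols $\mathbb E_t,\mathbb P_t,\mathrm{Var}_t$ integrate over $y_t$ only, given everything before it and with any argument $\theta$ held fixed. Let $D_t(\theta)=\ell_t(\theta)-\ell_t(\theta_\star)$ and $\mathrm{KL}_t(\theta)=\mathbb E_tD_t(\theta)$. Direct computation gives three facts, with constants chosen to cover Section 6 as well.

- **(F1)** $\ell_t$ is convex on $\mathbb R^d$, with $\|\nabla\ell_t\|\le\sqrt2$ and $\operatorname{tr}\nabla^2\ell_t\le1$.
- **(F2)** $\mathbb E_te^{-D_t(\theta)}=1$.
- **(F3)** $D_t(\theta)-\mathrm{KL}_t(\theta)=\langle\nabla\ell_t(\theta_\star),\theta-\theta_\star\rangle$, and $\mathrm{Var}_tD_t(\theta)=\|\theta-\theta_\star\|^2_{\nabla^2\ell_t(\theta_\star)}$.

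## 3 OPTIMAL PROPER LEARNER

**Overview and Main Theorem.** The learner maintains ellipsoids at geometrically spaced scales. They all share one center, which is its prediction.

For $U$ uniform on $[-1,1]$ and $w\ge0$, let $\phi(a,w)=\mathbb E\,h(a+wU)$. This function is jointly convex, continuously differentiable, even in $a$ and nondecreasing in $w$. Jensen's inequality, together with $|h'|\le1$ and $h''\le1$, gives
$$h(w/2)\le\phi(a,w)\le h(a)+\min\{w^2/6,\;w/2\}.\tag{1}$$

The regularizer is the KL divergence of $N(p,M^\top M)$ from $N(0,\sigma^2I)$:
$$Q(p,M)=\frac{\|p\|^2+\|M\|_F^2}{2\sigma^2}-\log|\det(M/\sigma)|-\frac d2.$$
Its minimum is $0$. For $u\in\mathcal B$ and $0<\epsilon\le\sigma$,
$$Q(u,\epsilon I)\le d\big(\tfrac12+\log(\sigma/\epsilon)\big).\tag{2}$$

> **Algorithm 1** (parameter $\eta\ge1$).
> Set $J=\max\{0,\lceil\log_2\sigma\rceil\}$, $A=64\eta^2$, $\gamma_j=48A\,2^j$, and $F_1(p,M_0,\dots,M_J)=\sum_{j=0}^J\gamma_jQ(p,M_j)$.
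> For $t=1,2,\dots$:
> 1. Let $(\theta_t,M_{t,0},\dots,M_{t,J})$ minimize $F_t$ over $p\in\mathcal B$ and symmetric $M_j\succ0$.
> 2. Output $\theta_t$, receive the loss $f_t$, and set $g_t=\nabla f_t(\theta_t)/2$.
> 3. Set $k_t=\min\{j:\|M_{t,j}g_t\|\le2^j\}$ and $j_t=\max\{k_t-1,0\}$.
> 4. Set $F_{t+1}=F_t+\eta\langle g_t,p-\theta_t\rangle+\phi\big(\langle g_t,p-\theta_t\rangle,\|M_{j_t}g_t\|\big)$.

Each $F_t$ is strictly convex with compact sublevel sets, so it has a unique minimizer. Lemma 1 below gives $M_{t,J}\preceq\sigma I\preceq2^JI$, so $k_t$ exists whenever $\|g_t\|\le1$.

**Theorem 1 (Proper Regret on Model Data).** *Run Algorithm 1 with $f_t=\ell_t$ and $\eta=6$. With probability at least $1-\delta$,*
$$\mathrm{Reg}^O(t)\lesssim\Gamma_t+\log(1/\delta)\quad\text{for all }t\ge1.$$
*Moreover, $\mathbb E\,\mathrm{Reg}^O(T)\lesssim\Gamma_T$ for every $T$.*

This follows from a guarantee that involves no randomness.

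**Theorem 2 (Regret with a Huber Offset).** *Let $f_1,f_2,\dots$ be convex and differentiable, with $\|\nabla f_s\|\le2$. For every $t$ and $u\in\mathcal B$, the regrets $R_s=f_s(\theta_s)-f_s(u)$ of Algorithm 1 satisfy*
$$\sum_{s\le t}R_s\le\frac1\eta\sum_{s\le t}h(R_s)+C\eta\,\Gamma_t .$$

**Proof Sketch of Theorem 2.** We track $\min F_t$. The ellipsoid at scale $k_t$ is narrow along $g_t$, so the new linear term lowers the minimum only slightly. The ellipsoid one scale below is wide, so the new $\phi$ term raises the minimum by more.

The surplus pays for a comparator whose width at scale $j\ge1$ is a constant fraction of $2^j$. Only scale $0$ needs a width that shrinks with $t$, so only scale $0$ produces a $\log t$. The other scales cost a geometric series of order $d\sigma=S\sqrt d$.

### 3.1 Complete Proof of Theorem 2

The key lemma says that each scale's objective grows in the geometry of its own optimal ellipsoid. It is proved in Appendix B.1.

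**Lemma 1.** *Let $\gamma>0$ and*
$$\Phi(p,M)=Q(p,M)+\gamma^{-1}\sum_i\phi\big(\langle g_i,p-\theta_i\rangle,\|Mg_i\|\big),$$
*where the sum is finite. Fix $\bar p$, and let $\bar M\succ0$ minimize $\Phi(\bar p,\cdot)$. Then $\bar M\preceq\sigma I$. Moreover, for every $p$ and $M\succ0$ there is $\rho\ge0$ such that*

1. *$\Phi(p,M)\ge\Phi(\bar p,\bar M)+\langle\nabla_p\Phi(\bar p,\bar M),p-\bar p\rangle+h(\rho)/24$;*
2. *$|\langle g,p-\bar p\rangle|\le\rho\|\bar Mg\|$ and $\|Mg\|\ge(1-\rho)\|\bar Mg\|$ for all $g$.*

**Lower Bounding the Minimum.** Write $m_t=\min F_t$, $k=k_t$, $j=j_t$ and $w_i=\|M_{t,i}g_t\|$. The function $F_t$ is an affine function of $p$ plus $\sum_i\gamma_i\Phi_i(p,M_i)$, with each $\Phi_i$ as in Lemma 1.

Fix a feasible point and apply the lemma at every scale with $\bar p=\theta_t$. The terms linear in $p-\theta_t$ have a nonnegative sum, by first-order optimality on $\mathcal B$. Hence
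$$F_t\ge m_t+\sum_i2A\,2^ih(\rho_i).$$
By part 2 of the lemma and (1), whether or not $j=k$,
$$F_{t+1}-m_t\ge\Big[A2^kh(\rho_k)-\eta w_k\rho_k\Big]+\Big[A2^jh(\rho_j)+h\big((1-\rho_j)_+w_j/2\big)\Big].$$

For the first bracket, use $h(\rho)\ge c\rho-c^2/2$ with $c=\eta w_k/(A2^k)\in[0,1]$. This gives the lower bound $-w_k^2/(128\cdot2^k)$. For the second, splitting at $\rho_j=1/2$ gives the lower bound $\min\{A2^j/8,\;h(w_j/4)\}$.

- If $k=0$, then $w_0\le1$, and the total is at least $w_0^2/32-w_0^2/128\ge0$.
- If $k\ge1$, then $w_k\le2^{j+1}$ and $w_j>2^j$. Convexity gives $h(w_j/4)\ge2^jh(1/4)=2^j/32$. The total is at least $2^j/32-2^j/64$.

Since $m_1=0$, we obtain
$$m_{t+1}\ge\sum_{s\le t:\,j_s\ge1}2^{j_s}/64.\tag{3}$$

**Upper Bounding the Minimum.** Let $Z_s=\langle g_s,\theta_s-u\rangle$. Evaluate $F_{t+1}$ at $p=u$ and $M_j=\epsilon_jI$, where
$$\epsilon_0=\min\{\sigma,\sqrt{d/t}\},\qquad\epsilon_j=2^j/32\quad(1\le j\le J).$$
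If $J\ge1$ then $\sigma\le2^J<2\sigma$, so every $\epsilon_j\le\sigma$. By (1),
$$m_{t+1}\le\sum_{s\le t}\big(h(Z_s)-\eta Z_s\big)+\frac d6+\sum_{s\le t:\,j_s\ge1}\frac{2^{j_s}}{64}+\sum_{j=0}^J\gamma_jQ(u,\epsilon_jI).\tag{4}$$
By (2), $Q(u,\epsilon_0I)\le\frac32\Lambda_t$, and
$$\sum_{j=1}^J2^jQ(u,\epsilon_jI)\le d\sum_{j=1}^J2^j\big(\tfrac12+(J-j+5)\log2\big)\le20\,d\sigma=20S\sqrt d.$$

**Wrapping up the proof.** Put $\psi(z)=\eta z-h(z)$. Comparing (3) and (4) gives $\sum_s\psi(Z_s)\lesssim\eta^2\Gamma_t$. Convexity of $f_s$ gives $R_s/2\le Z_s$. Since $\psi$ is concave and nondecreasing with $\psi(0)=0$, we have $\psi(R_s)/2\le\psi(R_s/2)\le\psi(Z_s)$. Sum over $s$ and divide by $\eta$. ∎

### 3.2 Complete Proof of Theorem 1

Let $\chi(z)=h(z)/6-z/2$. For $z\ge0$ we have $\min\{z,1\}\le3\tanh(z/2)$. Integrating gives $h(z)/6\le\log\cosh(z/2)$, that is, $e^{\chi(z)}\le(1+e^{-z})/2$. By (F2),
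$$\mathbb E_s\,e^{\chi(D_s(\theta))}\le1.\tag{5}$$
A Gaussian mixture makes this uniform over $\theta$, as shown in Appendix B.2.

**Lemma 2.** *With probability at least $1-\delta$, for all $t$ and $\theta\in\mathcal B$,*
$$\sum_{s\le t}h(D_s(\theta))\le3\sum_{s\le t}D_s(\theta)+12\Lambda_t+6\log(1/\delta).$$
*In particular, $\mathcal L_t(\theta_\star)-\mathcal L_t(\hat\theta_t)\le4\Lambda_t+2\log(1/\delta)$.*

Take $u=\theta_\star$ in Theorem 2, so that $R_s=D_s(\theta_s)$. By (5), $\exp\sum_{s\le t}\chi(R_s)$ is a supermartingale. By Ville's inequality, with probability at least $1-\delta$ and for all $t$,
$$\sum_{s\le t}h(R_s)\le3\sum_{s\le t}R_s+6\log(1/\delta).$$
Theorem 2 with $\eta=6$ then gives
$$\sum_{s\le t}R_s\le\tfrac12\sum_{s\le t}R_s+\log(1/\delta)+6C\,\Gamma_t.$$
Rearrange, add the last inequality of Lemma 2, and take a union bound. Integrating the tail gives the bound in expectation. ∎

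**Remark 1.** The bound on $\sum_sD_s(\theta_s)$ used only convexity, bounded gradients and $\mathbb E_se^{-D_s}\le1$. It therefore holds in every well-specified model with a differentiable, convex, 2-Lipschitz negative log-likelihood.

## 4 MATCHING LOWER BOUND

**Theorem 3 (Lower Bound).** *There is a universal $C_0$ with the following property. Let $d\ge2$ and $T\ge C_0(d^2/S^2+S\sqrt d)$. For every proper learner, even one allowed to choose any $\theta_t\in\mathbb R^d$, there are $\theta_\star\in\mathcal B$ and a non-adaptive law of the arms such that*
$$\mathbb E\,\mathrm{Reg}^O(T)\ge\mathbb E\sum_{t\le T}\mathrm{KL}_t(\theta_t)\gtrsim\Gamma_T.$$

For shorter horizons, either the $O(S\sqrt T)$ regret of gradient descent or the $T\log2$ regret of $\theta_t\equiv0$ is already $O(\Gamma_T)$.

**Comparison to Prior Arts.** On model data, the linearized logistic loss satisfies a Bernstein condition with constant $O(S)$. The analysis of MetaGrad by Koolen et al. (2016) then gives $O(Sd\log T)$. Theorem 1 separates $S$ from $\log T$ and reduces its coefficient to $\sqrt d$. Theorem 3 shows that proper learners attain the improper order $\Lambda_T$ exactly when $S\sqrt d\lesssim\Lambda_T$.

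The result also quantifies the relation between R2CS and sequential likelihood ratio sets, which Lee et al. (2024a, Appendix A.2) leave for further study. The unweighted plug-in set (Wasserman et al., 2020; Emmenegger et al., 2023) is
$$\Big\{\theta\in\mathcal B:\mathcal L_t(\theta)\le\sum_{s\le t}\ell_s(\theta_s)+\log(1/\delta)\Big\}.$$
This is $\mathcal C_t(\beta)$ with threshold $\beta^2=\mathrm{Reg}^O(t)+\log(1/\delta)$. Among estimators computed from past rounds only, the best worst-case expected threshold is therefore $\Theta(\Gamma_T)+\log(1/\delta)$. By Lemma 2, the batch set needs only $O(\Lambda_T+\log(1/\delta))$.

### 4.1 Proof Sketch of Theorem 3

An uncertain learner would like to predict logits near zero. We prevent this with frequent *anchor* arms, which force one coordinate of $\theta_t$ to be large. Rare *probe* arms come in pairs that differ only in that coordinate. A linear predictor must then be confident on one arm of each pair before it knows the correct sign.

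### 4.2 Complete Proof of Theorem 3

The first inequality holds because $\mathcal L_T(\hat\theta_T)\le\mathcal L_T(\theta_\star)$. Put $a=\min\{1,\sigma\}$. The condition on $T$ implies $a^2T/d\ge C_0$.

**The Logarithmic Term.** Draw $\theta_\star$ uniformly from $[-a,a]^d\subset\mathcal B$, and cycle through the basis vectors as arms. By the redundancy–capacity inequality, the average cumulative KL of any forecaster is at least the mutual information $\mathcal I$ between $\theta_\star$ and the labels.

Each coordinate is observed at least $T/(2d)$ times. The logit of its empirical frequency, clipped to $[-1,1]$, has mean squared error $O(d/T)$. The Gaussian maximum-entropy bound gives, for $C_0$ large,
$$\mathcal I\ge d\log(2a)-\tfrac d2\log(Cd/T)\gtrsim d\log\big(e+a\sqrt{T/d}\big).$$
Since $d\log(\sigma/a)\le d\sigma$, it follows that $\Gamma_T\lesssim\mathcal I+S\sqrt d$.

If $\sigma\le64$, then $S\sqrt d\le64d\lesssim\mathcal I$ and we are done. It remains to prove a lower bound of order $S\sqrt d$ when $\sigma>64$.

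**The Term $S\sqrt d$.** Let $m=d-1$, $b=S/2$ and $\tau=b/\sqrt m\ge32$. For $\omega\in\{\pm1\}^m$, set $\theta^\omega=(b,\tau\omega)\in\mathcal B$. Draw the arms i.i.d. from the following distribution.

- Each of the $2m$ probes $\big(\pm\frac{\tau}{4b},\frac12e_i\big)$ has probability $1/(8T)$. Its true logit $\pm\tau/4+\tau\omega_i/2$ has sign $\omega_i$.
- The two anchors $(\pm1/b,0)$ share the remaining probability equally. Their true logits are $\pm1$.

All these arms lie in the unit ball, and each anchor has probability at least $1/4$.

Fix any $\theta\in\mathbb R^d$, with first coordinate $\hat b$. Among its two logits on the $i$-th pair of probes, let $\hat\omega_i(\theta)$ be the sign of the one with larger magnitude, breaking ties by a fixed rule. Let $\mathrm{Risk}_\omega(\theta)$ be the KL loss of $\theta$ under $\theta^\omega$, averaged over the arm. We claim that
$$\mathrm{Risk}_\omega(\theta)\gtrsim\frac\tau T\,\#\{i:\hat\omega_i(\theta)\ne\omega_i\}.\tag{6}$$

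Suppose $\hat b\le b/2$. The fitted logit at the positive anchor exceeds that at the negative anchor by at most $1$, while the true difference is $2$. One of them is therefore wrong by at least $1/2$, so the risk is $\gtrsim1$. This proves (6), because $m\tau\le S\sqrt d\le T$.

Suppose $\hat b>b/2$. The fitted logits on each probe pair differ by more than $\tau/4$, so one has magnitude at least $\tau/8$. If $\hat\omega_i\ne\omega_i$, a label of probability at least $1/2$ incurs loss at least $\tau/8$ on that probe. Subtracting the entropy of the label, the KL loss there is at least $\tau/16-\log2\ge\tau/32$. This again proves (6).

Flipping $\omega_i$ affects only two probes. It changes the law of the whole sample by at most $T\cdot2/(8T)=1/4$ in total variation. For uniform $\omega$, Assouad's argument therefore gives $\mathbb P(\hat\omega_i(\theta_t)\ne\omega_i)\ge1/4$ for all $i$ and $t\le T$.

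Since $x_t$ is independent of $(\omega,\theta_t)$, summing (6) over $t$ gives an average cumulative KL $\gtrsim m\tau\gtrsim S\sqrt d$. ∎

**Remark 2.** For i.i.d. arms, the average iterate of Algorithm 1 has expected excess risk $\lesssim\Gamma_T/T$, by convexity. The construction above shows that, for $\sigma>64$, no estimator of the parameter avoids the term $S\sqrt d/T$.

## 5 SIZE OF THE CONFIDENCE SET

A small threshold $\beta^2$ does not by itself say how far the members of $\mathcal C_t(\beta)$ are from $\theta_\star$. Lee et al. (2024a, Lemma 6) bound this distance with Freedman's inequality and a net, which multiplies $d$ by $S$ in KL and by $S^2$ in the Hessian norm. Let $\mathbf H_t=\nabla^2\mathcal L_t(\theta_\star)$.

**Theorem 4 (Size of the Loss-Based Set).** *With probability at least $1-\delta$, for all $t$, $\beta$ and $\theta\in\mathcal C_t(\beta)$:*

$$\text{(a)}\qquad\sum_{s\le t}\mathrm{KL}_s(\theta)\lesssim\beta^2+\Lambda_t+S\sqrt d+S\log(1/\delta),$$

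$$\text{(b)}\qquad\|\theta-\theta_\star\|_{\mathbf H_t}^2\lesssim S(\beta^2+\Lambda_t)+S^2\big(\log(2S)\log(2t)+\log(1/\delta)\big).$$

**Remark 3 (Tightness).** The dependence on $S$ cannot be improved, apart from the logarithms in (b). Take $\theta_\star=0$, so that a logit $z$ has KL loss $\log\cosh(z/2)$.

- With arms $e_1,\dots,e_d$, the MLE has coordinates $\pm\sigma$. Its KL sum is at least $S\sqrt d/2-d$.
- With the arm $e_1$ repeated $t$ times, the point $Se_1$ has KL sum $\asymp tS$ and squared Hessian norm $tS^2/4$. It always lies in $\mathcal C_t(\beta)$ when $t\le\beta^2/(2S)$. For any $t$, it is the MLE with probability at least $2^{-t}$.

### 5.1 Complete Proof of Theorem 4

We intersect three events, each of probability at least $1-\delta$; rescaling $\delta$ changes only constants. The first is the event of Lemma 2. Every $\theta\in\mathcal C_t(\beta)$ has $\sum_sD_s(\theta)\le\beta^2$, so on this event
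$$\sum_{s\le t}h(D_s(\theta))\lesssim\beta^2+\Lambda_t+\log(1/\delta).\tag{7}$$

**Part (a): A Learner That Knows $\theta_\star$.** Define
$$f_s(\theta)=D_s(\theta)-\tfrac12\mathrm{KL}_s(\theta)=\tfrac12D_s(\theta)+\tfrac12\langle\nabla\ell_s(\theta_\star),\theta-\theta_\star\rangle.$$
By (F1) and (F3), $f_s$ is convex and $\sqrt2$-Lipschitz, and $|f_s|\le3S$ on $\mathcal B$. Also,
$$h(f_s)\le2h(D_s)+\mathrm{KL}_s.\tag{8}$$

Let $\theta_s$ be the outputs of Algorithm 1 on these losses with $\eta=56$. Put $W_s=f_s(\theta_s)$ and $Y_s=h(W_s)/28-W_s$. Apply Theorem 2 with $u=\theta$, and use $h(R_s)\le2h(W_s)+2h(f_s(\theta))$ together with (8). This gives
$$\frac{13}{28}\sum_s\mathrm{KL}_s(\theta)\le\sum_sD_s(\theta)+\frac1{14}\sum_sh(D_s(\theta))+\sum_sY_s+56C\,\Gamma_t.\tag{9}$$

The sum $\sum_sY_s$ does not involve $\theta$, so no net is needed. Write $q_s=\mathrm{KL}_s(\theta_s)$. Jensen's inequality in (5) gives $\mathbb E_sh(D_s(\theta_s))\le3q_s$, so $\mathbb E_sh(W_s)\le7q_s$ by (8). Since $\mathbb E_sW_s=q_s/2$ and $|Y_s|\le2|W_s|\le6S$,
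$$\mathbb E_sY_s\le-q_s/4,\qquad\mathbb E_sY_s^2\le24S\,\mathbb E_sh(W_s)\le168S\,q_s.$$
The inequality $e^z\le1+z+z^2$ for $z\le1$ now gives $\mathbb E_se^{Y_s/(672S)}\le1$. By Ville's inequality, with probability at least $1-\delta$, $\sum_{s\le t}Y_s\le672S\log(1/\delta)$ for all $t$. Substituting this and (7) into (9) proves (a).

**Part (b): Counting Large Losses.** Let $\mathcal R=\{1,2,4,\dots\}\cap[1,S]$. The next lemma is proved in Appendix B.3.

**Lemma 3.** *With probability at least $1-\delta$, for all $r\in\mathcal R$, $t$ and $\theta\in\mathcal B$,*
$$\sum_{s\le t}\mathbb P_s(D_s(\theta)>5r)\le2\sum_{s\le t}\mathbb 1[D_s(\theta)>r]+C\frac{S^2}{r^2}\log(2t)+2\log\frac{4S}{r\delta}.$$

For $z\le5$ we have $z^2\le7(e^{-z}-1+z)$. The right side is nonnegative for all $z$, and (F2) gives $\mathbb E_s[e^{-D_s}-1+D_s]=\mathrm{KL}_s$. Each $z\in(5,3S]$ lies in $(5r,10r]$ for some $r\in\mathcal R$. Since $|D_s|\le3S$ on $\mathcal B$, (F3) yields
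$$\|\theta-\theta_\star\|_{\mathbf H_t}^2\le\sum_s\mathbb E_sD_s(\theta)^2\le7\sum_s\mathrm{KL}_s(\theta)+100\sum_{r\in\mathcal R}r^2\sum_s\mathbb P_s(D_s(\theta)>5r).$$

Bound the first sum by part (a), noting that $\sqrt d\le\Lambda_t$. For the second, apply Lemma 3 and the estimates
$$\sum_{r\in\mathcal R}r^2\,\mathbb 1[z>r]\le12S\,h(z)\quad(z\le3S),\qquad|\mathcal R|\lesssim\log(2S),\qquad\sum_{r\in\mathcal R}r^2\log\frac{4S}{r\delta}\lesssim S^2\log\frac2\delta.$$
Together with (7), these prove (b). ∎

## 6 EXTENSION TO MNL MODELS

**Problem Setting.** Now $\theta\in\mathbb R^{K\times d}$, the ball $\mathcal B$ is taken in the Frobenius norm, and $n=dK$. Outcome $k\in\{0,\dots,K\}$ has probability $\mu_k\propto\exp((\theta x)_k)$, with $(\theta x)_0=0$.

**Theorem 5.** *Replace $d$ by $n$ in $\sigma$, $\Lambda_t$, $\Gamma_t$ and the statements above. Then Theorem 1 holds, and Theorem 4 holds with $\log(2Kt)$ in place of $\log(2t)$. Theorem 3 holds provided that the arm dimension satisfies $d\ge2+C_0\log^2K$.*

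**Proof of the upper bounds.** Write $\boldsymbol\mu=(\mu_1,\dots,\mu_K)$ and $e_0=0$. The loss has gradient $(\boldsymbol\mu-e_y)x^\top$ and Hessian $(\operatorname{diag}\boldsymbol\mu-\boldsymbol\mu\boldsymbol\mu^\top)\otimes xx^\top$. Thus (F1)–(F3) hold in $\mathbb R^n$. Only Lemma 3 uses more than these facts, and Appendix B.3 proves it for every $K$.

**Proof of the lower bound.** Let $K\ge2$. For the logarithmic term, use the uniform prior on $[-a,a]^n$ and the basis arms. All outcome probabilities lie in $[e^{-2},e^2]/(K+1)$. Clip the empirical frequencies to this interval.

From $N\ge T/(2d)$ observations, each log-frequency has mean squared error at most $e^6(K+1)/N$. Differences of log-frequencies therefore estimate each entry of $\theta_\star$ with mean squared error $O(n/T)$. The first part of Section 4.2 now applies with $n$ in place of $d$.

For the term $S\sqrt n$, assume $\sigma>64$ and set
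$$m=\lfloor d/2\rfloor,\qquad b=\frac{S}{2\sqrt K}\ge32\sqrt d,\qquad\tau=\frac b{\sqrt m}\ge32.$$
For $C_0$ large, we have $m\ge144$, $b\ge16\log(2K)$ and $d-m-2>16\log K$. Random signs and Hoeffding's inequality give unit vectors $v_1,\dots,v_K\in\mathbb R^{d-m-2}$ with pairwise inner products at most $1/2$. Put $u_k^\pm=(v_k,\pm1)/\sqrt2$. Then
$$\langle u_k^-,u_k^+\rangle=0,\qquad\langle u_l^-,u_k^+\rangle\le-1/4\quad(l\ne k).$$

For $\omega\in\{\pm1\}^{K\times m}$, let row $k$ of $\theta^\omega$ be $(bu_k^-,\,b,\,\tau\omega_k)$, so that $\|\theta^\omega\|_F^2=3S^2/4$. The arms of *type $k$* are
$$\text{probes }\ \big(u_k^+/2,\ \pm\tfrac\tau{4b},\ e_i/2\big),\qquad\text{anchors }\ \big(u_k^+/2,\ \pm1/b,\ 0\big).$$
Each probe has probability $1/(8T)$. The anchors share the rest equally, so each has probability at least $1/(4K)$.

On type-$k$ arms, the true logit of class $k$ is as in Section 4.2. Every class $l\notin\{0,k\}$ has logit at most $-b/8+3\tau/4\le-b/16$, and hence probability at most $1/(2K)$. So classes $0$ and $k$ carry at least half the mass. By the chain rule, the KL loss is at least half the binary KL loss of the class-$k$ logit.

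Within each $\pm$ pair, the difference of the fitted class-$k$ logits depends only on the middle entry $\hat b_k$ of row $k$. The two cases of Section 4.2 therefore apply to each type separately:

- If $\hat b_k\le b/2$, type $k$ contributes risk $\gtrsim1/K$.
- Otherwise, it contributes $\gtrsim\frac\tau T\#\{i:\hat\omega_{ki}\ne\omega_{ki}\}$.

As $Km\tau\le T$, inequality (6) holds with all $Km$ signs counted.

Flipping $\omega_{ki}$ changes only the class-$k$ logit, and only on probes with index $i$. Two of these have type $k$. On each of the other $2(K-1)$, the outcome law moves by at most $1/(2K)$ in total variation. The law of the whole sample thus moves by at most $3/8$. Assouad's argument gives a cumulative KL $\gtrsim Km\tau\gtrsim S\sqrt n$. ∎

## 7 CONCLUSION

On the data that R2CS encounters, committing to a parameter before seeing the arm costs $S\sqrt d$, up to constant factors in the regret. The same term governs the KL size of the loss-based confidence set. We do not claim a new bandit regret bound.

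We analyzed exact minimizers and did not optimize constants or running time. It remains open whether the optimal regret is attainable with per-round cost independent of $t$. The exact multinomial rate for $d\ll\log^2K$ is also open.

## A FURTHER RELATED WORK

**Horizon-Free $\sqrt d$ Bounds.** The closest relatives of Theorem 2 come from online inverse linear optimization. Sakaue (2026a) obtained regret $O(\sqrt d)$ with geometrically weighted scales, an idea credited there to Dewasurendra. Gupta et al. (2026) and Zhou (2026) gave efficient deterministic algorithms.

Sakaue (2026b) proves small-loss bounds of the form $W+\sqrt{WL}$, where $W\asymp\sqrt d$ on the unit ball and $L$ is the comparator's cumulative loss. Under label noise $L$ grows linearly, so such a bound gives $\sqrt T$. The quadratic part of the Huber offset is what yields $\log T$, while its linear part avoids the factor $S$ lost by purely quadratic offsets.

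**Improper Learners.** Jézéquel et al. (2020) obtain regret of order $Sd$, up to logarithms, by convex optimization. Di Gennaro et al. (2026) implement the Gaussian mixture by sampling. Both use the current arm and allow arbitrary labels.

**Borrowed Techniques.** A Gaussian at scale about $1/\sqrt d$ appears in nested convex body chasing (Bubeck et al., 2020). Lemma 1 is a soft analogue of the progress bound for inscribed ellipsoids (Tarasov et al., 1988), and (11) below plays the role of John's decomposition.

Lemma 2 is a standard PAC-Bayes argument; a loss-based radius free of $\mathrm{poly}(S)$ is due to Lee et al. (2024b). The cover in Lemma 3 follows Zhang (2002) and Ben-David et al. (2009). The logarithmic term in Theorem 3 is the classical redundancy bound.

## B PROOFS OF SUPPORTING LEMMAS

### B.1 Proof of Lemma 1

**A Scalar Inequality.** We first show that, for $w>0$ and $|b|,|c|\le w/3$,
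$$\phi(a+b,w+c)-\phi(a,w)-b\,\partial_a\phi-c\,\partial_w\phi\ \ge\ \frac{\partial_w\phi}{4w}\Big(\frac{b^2}2-c^2\Big),\tag{10}$$
where the derivatives are taken at $(a,w)$.

We have $h(z)+\frac12=\mathbb E|z+U|$. Hence $\phi+\frac12$ is an average of translates, in $a$, of
$$\phi_0(a,w)=\mathbb E|a+wU|=w\big(h(a/w)+\tfrac12\big).$$
Both sides of (10) are linear in $\phi$, so it suffices to treat $\phi_0$.

Put $z=a/w$ and $z'=(a+b)/(w+c)$. Then $\partial_a\phi_0=h'(z)$ and $\partial_w\phi_0=(1-z^2)_+/2$. The left side of (10) equals
$$(w+c)\big[h(z')-h(z)-h'(z)(z'-z)\big]\ge0.$$
This settles the case $|z|\ge1$.

If $|z|<1$, then $z'-z=(b-zc)/(w+c)$ has magnitude at most $1$. Since $h''=1$ on $(-1,1)$, Taylor's formula bounds the bracket below by
$$(z'-z)^2\int_0^{1-|z|}(1-v)\,dv=(z'-z)^2\,\partial_w\phi_0.$$
Now $w+c\le4w$ and $(b-zc)^2\ge b^2/2-c^2$ give (10).

**Change of Variables.** Discard the terms with $g_i=0$. The formula for $\Phi$ makes sense for every invertible $M$ and depends on $M$ only through $M^\top M$. Set
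$$v=\bar M^{-1}(p-\bar p),\qquad I+E=(\bar M^{-1}M^2\bar M^{-1})^{1/2},\qquad\rho^2=\|v\|^2+\|E\|_F^2.$$
Then $\langle g,p-\bar p\rangle=\langle\bar Mg,v\rangle$ and $\|Mg\|=\|(I+E)\bar Mg\|$, which proves part 2.

Also, $\Phi(p,M)$ equals
$$G(v,E):=\Phi\big(\bar p+\bar Mv,\ (I+E)\bar M\big).$$
The function $G$ is convex on the set of $(v,E)$ with $E$ symmetric and $E\succ-I$.

**Stationarity.** Put $w_i=\|\bar Mg_i\|$ and $u_i=\bar Mg_i/w_i$, and let
$$\lambda_i=\gamma^{-1}w_i\,\partial_w\phi\big(\langle g_i,\bar p-\theta_i\rangle,w_i\big)\ge0.$$
Since $E=0$ minimizes $G(0,\cdot)$, the gradient in $E$ vanishes there:
$$\bar M^2/\sigma^2+\sum_i\lambda_iu_iu_i^\top=I.\tag{11}$$
In particular, $\bar M\preceq\sigma I$.

**Growth.** Let $\Psi$ be $G$ minus its first-order expansion at $(0,0)$. Part 1 is the claim $\Psi\ge h(\rho)/24$. For $\rho\le1/3$, we bound each term's contribution to $\Psi$.

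- The quadratic term contributes at least $\|\bar Mv\|^2/(2\sigma^2)$.
- The determinant contributes $\operatorname{tr}E-\log\det(I+E)\ge\frac38\|E\|_F^2$.
- For the $i$-th $\phi$ term, apply (10) with $b=w_i\langle u_i,v\rangle$ and $c=w_i(\|u_i+Eu_i\|-1)$. Here $|c|\le w_i\|Eu_i\|$, and $c$ is at least its linearization $w_iu_i^\top Eu_i$. Since $\partial_w\phi\ge0$, the contribution is at least $\frac{\lambda_i}4\big(\langle u_i,v\rangle^2/2-\|Eu_i\|^2\big)$.

Summing and using (11) gives
$$\Psi\ge\tfrac18\|v\|^2+\big(\tfrac38-\tfrac14\big)\|E\|_F^2=\rho^2/8.$$
For $\rho>1/3$, convexity along the ray from the origin gives $\Psi\ge\rho/24$. Both bounds imply $\Psi\ge h(\rho)/24$. ∎

### B.2 Proof of Lemma 2

Let $\pi=N(0,\sigma^2I)$. By (5), $\int\exp\big(\sum_{s\le t}\chi(D_s)\big)\,d\pi$ is a supermartingale. Ville's inequality and the Donsker–Varadhan formula show that, with probability at least $1-\delta$, for all $t$ and all Gaussian $\nu$,
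$$\sum_{s\le t}\mathbb E_\nu\,\chi(D_s)\le\mathrm{KL}(\nu\|\pi)+\log(1/\delta).$$

Take $\nu=N(\theta,\epsilon^2I)$ with $\epsilon=\min\{\sigma,\sqrt{d/t}\}$. By (2), $\mathrm{KL}(\nu\|\pi)\le\frac32\Lambda_t$. The heat equation and $0\le\operatorname{tr}\nabla^2\ell_s\le1$ give
$$0\le\mathbb E_\nu D_s-D_s(\theta)\le\epsilon^2/2.$$
Since $\chi$ is convex and 1-Lipschitz, $\chi(D_s(\theta))\le\mathbb E_\nu\chi(D_s)+\epsilon^2/2$. As $t\epsilon^2\le d\le\Lambda_t$, we conclude that $\sum_s\chi(D_s(\theta))\le2\Lambda_t+\log(1/\delta)$.

Multiplying by $6$ gives the first claim. The second follows by taking $\theta=\hat\theta_t$ and using $h\ge0$. ∎

### B.3 Proof of Lemma 3

We prove the lemma for every $K\ge1$, with $\log(2Kt)$ in place of $\log(2t)$. Fix $r\in\mathcal R$ and put $\delta'=\delta r/(2S)$. These values sum to at most $\delta$ over $\mathcal R$.

**A Countable Family of Predictors.** A *correction* is a triple $(s,k,\pm)$, meaning that $\pm r\,e_kx_s^\top$ is added after round $s$. Starting from $V_1=0$, each finite list of corrections defines a predictable parameter sequence $V_s$.

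Give the correction $(s,k,\pm)$ weight $1/(8Ks^2)$, and give a list the product of its weights. The corrections have total weight at most $1/2$, so the lists have total weight at most $2$.

For a fixed list, let $I_s=\mathbb 1[D_s(V_s)>3r]$ and $p_s=\mathbb E_sI_s$. Then $\mathbb E_se^{p_s/2-I_s}\le1$. By Ville's inequality and a union bound, with probability at least $1-\delta'$, every list of weight $w$ satisfies
$$\sum_{s\le t}p_s\le2\sum_{s\le t}I_s+2\log\frac2{w\delta'}\quad\text{for all }t.\tag{12}$$

**Tracking $\theta$.** Given $\theta$ and $t$, build a list as follows. Whenever $s\le t$ and $\|(V_s-\theta)x_s\|_\infty>r$, correct one offending coordinate toward $\theta$. Each correction lowers $\|V_s-\theta\|_F^2$ by at least $2r^2-r^2=r^2$. There are therefore at most $m=S^2/r^2$ corrections, and the list has weight $w\ge(8Kt^2)^{-m}$.

In every other round, $|D_s(V_s)-D_s(\theta)|\le2r$ for all outcomes. Hence
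$$\sum_{s\le t}\mathbb P_s(D_s(\theta)>5r)\le m+\sum_{s\le t}p_s,\qquad\sum_{s\le t}I_s\le m+\sum_{s\le t}\mathbb 1[D_s(\theta)>r].$$
Combining these with (12) proves the lemma. ∎
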